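\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dg}{\mathcal{D}}
\title{The reference distribution and the power of the discrete Fourier transform test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The discrete Fourier transform (DFT) test of NIST SP800-22 counts the small Fourier coefficients of a bit sequence and compares the count with a normal distribution.
The normality has remained unproven, and the variance in the standard was fitted by experiment.
We prove that the count is asymptotically normal, with explicit mean and variance, for truly random bits and for every Markov or hidden Markov source with positive transition probabilities.
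The relative error of the tail probabilities is polynomially small, and the convergence holds jointly over all thresholds.
This determines the size and the power of the test.
At the nominal level $1\%$, the standard test rejects truly random sequences with limiting probability $1.22\%$, and some sources of arbitrarily small entropy have exactly the same limit distribution as truly random bits.
We also prove that the test is asymptotically independent of Maurer's universal statistical test and its improved tests.
\end{abstract}

\section{Introduction}
A generator of random bits has to be examined before it is trusted with cryptographic keys or simulations.
The usual examination is a suite of hypothesis tests, such as NIST SP800-22 \cite{NIST}, whose null hypothesis is that the bits are independent and unbiased.
Each test turns a statistic into a p-value by means of a reference distribution.
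To know the significance level, we need a proof that this distribution is right.
To know what the test detects, we also need the distribution of the statistic for defective generators.

Hikima, Iwasaki and Umeno \cite{HIU} gave such a proof for Maurer's universal statistical test \cite{Maurer} and its improved tests \cite{Coron,YL}.
They truncated long recurrence distances and so reduced the statistic to a sum of finitely dependent terms.
This paper treats the test of the suite for which the same question has been disputed most, the DFT test.
No such reduction is available there, because every term of the statistic is a discontinuous function of all $n$ bits.

The first version of the DFT test treated the terms as independent and used the variance $0.95\cdot0.05\,n/2$.
Kim, Umeno and Hasegawa \cite{KUH} replaced the divisor $2$ by $4$ on experimental grounds, and this is the value in the current standard.
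Hamano \cite{Hamano} studied the distribution of the spectrum, and Pareschi, Rovatti and Setti \cite{Pareschi} found that the divisor $3.8$ fits better.
Okada and Umeno \cite{Okada} avoided the problem by changing the statistic.
Iwasaki \cite{Iwasaki} derived the value $3.7903$ from Parseval's theorem under assumptions on the joint distribution of the coefficients.
To our knowledge, neither this value nor the normality has been proven.

In time series analysis, the statistic is known as the empirical distribution of the periodogram.
Freedman and Lane \cite{FL} proved its law of large numbers, and Kokoszka and Mikosch \cite{KM} studied its fluctuations.
The closest earlier result is the functional central limit theorem of Fa\"y and Soulier \cite{FS} for i.i.d.\ samples; see \cite{FMS} for linear processes.
Their variance contains the fourth cumulant of the samples, and formally gives Iwasaki's value for bits.
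For discontinuous functions of the periodogram, however, they need a smoothness condition on the distribution of the samples, which bits do not satisfy.
The difficulty is that one bit moves every normalized coefficient by $2/\sqrt n$.
The number of coefficients this close to the threshold is of order $\sqrt n$, the same order as the standard deviation of the count.

We prove the normality, with a polynomial bound on the relative error of the p-values, together with a functional central limit theorem (Theorems \ref{thm:main} and \ref{thm:fclt}).
There is no arithmetic condition on $n$.
The results hold for all sources with finite memory, which are Maurer's model of a defective generator, provided that the transition probabilities are positive.
They therefore give both the size and the power of the test (Theorems \ref{thm:size} and \ref{thm:power}).
They also yield its joint reference distribution with the tests of \cite{HIU} (Theorem \ref{thm:indep}).

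The main new tool is Lemma \ref{lem:arith}.
It says that a sparse trigonometric polynomial on $\Z/n\Z$ of moderate size, whose frequencies have large order, cannot be close to a nonzero integer-valued function.
This controls the joint distribution of polynomially many Fourier coefficients below the resolution $1/\sqrt n$, whatever linear relations their frequencies satisfy.
Related estimates for a bounded number of points appear in \cite{KS,CN}.
Our proof combines a pigeonhole construction with the Frobenius congruence, an idea taken from Dobrowolski \cite{Dob}; the congruence is used as in the dilation lemma of Kari and Szabados \cite{KaSz}.

Section 2 describes the tests and the sources.
Section 3 derives the expected value, the variance and bounds on the higher cumulants of a smoothed statistic.
Section 4 deduces the limit theorems and their consequences for testing, and Section 5 concludes.

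\section{The DFT test, Maurer's test, and sources with finite memory}
\subsection{The DFT test}
We write the tested bits as $x_0,\dots,x_{n-1}\in\{-1,1\}$.
Put $\omega=e^{2\pi i/n}$, $m=\lfloor(n-1)/2\rfloor$ and
\begin{align}
S_j=\frac1{\sqrt n}\sum_{t=0}^{n-1}x_t\omega^{jt},\qquad
N(\tau)=\#\{1\le j\le m : |S_j|^2\le\tau\}.
\end{align}
SP800-22 takes $\tau=\ln20$ and performs a two-sided test, treating
\begin{align}\label{eq:nist}
\frac{N(\ln 20)-0.95\,n/2}{\sqrt{0.95\cdot0.05\,n/4}}
\end{align}
as a standard normal variable.
The standard also counts $j=0$ and uses a strict inequality. Neither detail affects our results.

\subsection{Maurer's test and its improved tests}
Cut the sequence into blocks of $L$ bits.
Let $A_i$ be the distance from the $i$-th block back to the last equal block, with $A_i=i$ if there is none.
For fixed $L$ and $Q$, and $K=\lfloor n/L\rfloor-Q$, the statistic is
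\begin{align}\label{eq:maurer}
T=\frac1K\sum_{i=Q+1}^{Q+K}g(A_i).
\end{align}
Maurer takes $g(a)=\log_2a$, and Coron takes $g(a)=(\ln2)^{-1}\sum_{l=1}^{a-1}1/l$.
Yamamoto and Liu apply Coron's statistic after changing each occurrence of one of the two symbols to the other, independently with a fixed probability less than one.

\subsection{Sources with finite memory}
Let $(y_t)_{t\in\Z}$ be a stationary Markov chain of order $M\ge1$ on $q$ letters.
We assume that all transition probabilities $\mathsf p(y_t\mid y_{t-M},\dots,y_{t-1})$ are at least $\delta>0$.
Let $x_t=v(y_t)$, where $v$ maps the alphabet onto $\{-1,1\}$.
We denote the class of these sources by $\mathcal S(q,M,\delta)$.
Truly random bits belong to $\mathcal S(2,1,1/2)$.

We write $\kappa$ for joint cumulants and $\gamma_l=\Cov[x_0,x_l]$. We define
\begin{align}
f(\theta)&=\sum_{l\in\Z}\gamma_le^{2\pi il\theta},\\
f_4(\theta,\theta')&=\sum_{a,b,b'\in\Z}\kappa(x_0,x_a,x_b,x_{b'})\,e^{2\pi i(-a\theta+(b-b')\theta')}.
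\end{align}
Both functions are real and even in each variable.
With $F_\tau=1-e^{-\tau/f}$ and $G_\tau=\tau f^{-2}e^{-\tau/f}$, we set
\begin{align}
\mu(\tau)&=\int_0^1F_\tau(\theta)\,d\theta,\\
\Sigma(\tau,\tau')&=\int_0^1\left(F_{\min(\tau,\tau')}-F_\tau F_{\tau'}\right)d\theta
+\frac12\int_0^1\!\!\int_0^1G_\tau(\theta)G_{\tau'}(\theta')f_4(\theta,\theta')\,d\theta\,d\theta'.\label{eq:Sigma}
\end{align}
Our object of study is
\begin{align}
W_n(\tau)=\frac{N(\tau)-m\mu(\tau)}{\sqrt m}.
\end{align}

The positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $q,M,\delta$, and also on $\tau$ when a threshold is fixed.
We always take $n$ large in terms of these parameters.
We put
\begin{align}
R=\lfloor n^\varepsilon\rfloor .
\end{align}
Constants in exponents, as in $R^{O(1)}$ and $R^{O(k)}$, are absolute and do not depend on $\varepsilon$.
Only finitely many of them occur, and we fix $\varepsilon>0$ so small that each $R^{O(1)}$ is at most $n^{1/10}$.
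For a real number $s$, we write $\|s\|$ for its distance to $\Z$.

\section{Derivation of the variance and the higher cumulants}
In this section we close the source into a circle, so that its distribution shares the rotation invariance of $N(\tau)$.
We return to the original source in Section 4.2.

\subsection{The cyclic source}
Let $\mathsf T$ be the transition matrix of the chain of $M$-tuples, and let $\Pi$ be the rank-one projection given by its stationary distribution.
All entries of $\mathsf T^M$ are at least $\delta^M$, so
\begin{align}\label{eq:doeblin}
\mathsf T^l=\Pi+O(e^{-cl}).
\end{align}
With indices in $\Z_n=\Z/n\Z$, the \emph{cyclic source} is
\begin{align}
\PP^\circ[y_0,\dots,y_{n-1}]=\frac1{\tr\mathsf T^n}\prod_{t\in\Z_n}\mathsf p(y_t\mid y_{t-M},\dots,y_{t-1}).
\end{align}
A small circle marks quantities computed under this distribution, and $f_j=\E^\circ|S_j|^2$.

\begin{lem}\label{lem:basic}
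\begin{enumerate}
\item[(i)] The functions $f$ and $f_4$ and their first derivatives are bounded by $C$. For $1\le j,j'\le m$,
\begin{align*}
f_j&=f(j/n)+O(e^{-cn}),\\
n\,\kappa^\circ(S_j,\bar S_j,S_{j'},\bar S_{j'})&=f_4(j/n,j'/n)+O(e^{-cn}).
\end{align*}
\item[(ii)] For every $P:\Z_n\to\mathbb R$,
\[
\Big|\E^\circ\exp\Big(i\pi\sum_tP(t)x_t\Big)\Big|\le\exp\Big(-c\sum_t\|P(t)\|^2\Big).
\]
\item[(iii)] We have $f_j\ge c$ and $f\ge c$. For fixed $\tau>0$, we have $\Sigma(\tau,\tau)\ge c$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) At most four sites of $\Z$ with diameter $l$ split into two groups at distance at least $l/3$.
By (\ref{eq:doeblin}), their cumulant is $O(e^{-cl})$, which gives the first claim.
At most four sites of $\Z_n$ leave a gap of length at least $n/4$.
Their cyclic moments are normalized traces, in which we may replace the power of $\mathsf T$ across this gap by $\Pi$.
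Hence these moments agree with those of the stationary source up to $O(e^{-cn})$.
Summing over the sites proves the two formulas, since $\E^\circ S_j=0$.

(ii) By greedy colouring, split $\Z_n$ into $2M+1$ classes within which all distances exceed $M$.
Given the letters outside a class, those inside are independent, and each takes every value with probability at least $\delta^{M+1}$.
If a sign $x$ equals $1$ with probability $s$, then $|\E e^{i\pi Px}|^2=1-4s(1-s)\sin^2\pi P$.
Apply this to the class with the largest share of $\sum_t\|P(t)\|^2$.

(iii) Given the letters outside the largest class, the variance of $S_j$ is at least $c$.
Thus $f_j\ge c$, and $f\ge c$ follows from (i). Also by (i),
\[
0\le\frac1m\Var^\circ\Big[\sum_{j=1}^mG_\tau(j/n)|S_j|^2\Big]\longrightarrow
\int G_\tau^2f^2+\frac12\iint G_\tau G_\tau f_4 .
\]
Hence $\Sigma(\tau,\tau)\ge\int e^{-2s}(e^s-1-s^2)\,d\theta$ with $s=\tau/f(\theta)$, and $e^s>1+s^2$ for $s>0$.
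\end{proof}

\begin{lem}\label{lem:zero}
There is a constant $h_0>0$ such that $\ln\E^\circ\exp(\sum_th_tx_t)$ is holomorphic and bounded by $Cn$ on $\{h\in\C^n:\max_t|h_t|\le h_0\}$.
\end{lem}
\begin{proof}
The expectation equals $\tr\prod_t(\mathsf T\mathsf D_t)/\tr\mathsf T^n$, where $\mathsf D_t$ is diagonal with entries $e^{\pm h_t}$.
Fix a small constant $\varepsilon_1$.
Group the factors into $b$ runs with lengths between $l_0$ and $2l_0$.
If $l_0$ is large, $h_0$ is small and $\max_t|h_t|\le2h_0$, then the product $B$ over each run is within $\varepsilon_1$ of $\Pi$ in operator norm.

For small $\varepsilon_1$, such a matrix preserves the cone $\{z:|z-\Pi z|\le|\Pi z|\}$ and satisfies $|\Pi Bz|\ge\frac34|\Pi z|$ on it.
So the largest eigenvalue $\lambda_1$ of the whole product has $|\lambda_1|\ge(3/4)^b$.
Since $\Pi$ has rank one, the second exterior power of $B$ has norm at most $C\varepsilon_1\le1/4$.
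So the second largest eigenvalue satisfies $|\lambda_1\lambda_2|\le4^{-b}$.
Hence $|\lambda_2|\le(4/9)^b|\lambda_1|$, and the trace is nonzero for large $n$.

The logarithm is therefore holomorphic for $\max_t|h_t|\le2h_0$.
It vanishes at $0$, and its real part is at most $2h_0n$.
The Borel--Carath\'eodory inequality on complex lines through $0$ gives the bound.
\end{proof}

\subsection{The joint distribution of the Fourier coefficients}
Let $\mathcal J$ be the set of $j\in\{1,\dots,m\}$ whose order in the additive group $\Z_n$ is at least $R^9$.
It omits at most $R^{18}$ frequencies.
For a tuple $J=(j_1,\dots,j_p)$ of $p\le R$ distinct elements of $\mathcal J$, put
\begin{align}
\varphi_J(\xi)=\E^\circ\exp\Big(i\sum_{a=1}^p\re(\bar\xi_aS_{j_a})\Big),\qquad\xi\in\C^p .
\end{align}
We treat small and large $|\xi|_\infty=\max_a|\xi_a|$ separately.

\subsubsection{Case 1: $|\xi|_\infty\le R$}
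An \emph{index} is a pair $\nu=(\alpha,\beta)$ of vectors in $\Z_{\ge0}^p$ with $|\nu|=\sum_a(\alpha_a+\beta_a)\ge3$.
Its \emph{weight} is $w(\nu)=|\nu|-2$, so that $|\nu|\le3w(\nu)$.
We write $\xi^\nu=\prod_a\xi_a^{\alpha_a}\bar\xi_a^{\beta_a}$.

\begin{lem}\label{lem:taylor}
For $|\xi|_\infty\le R$,
\begin{align}\label{eq:taylor}
\varphi_J(\xi)=\exp\Big(-\frac14\sum_af_{j_a}|\xi_a|^2+\sum_\nu c_\nu(J)\,\xi^\nu\Big),
\end{align}
where $|c_\nu(J)|\le(R^4/\sqrt n)^{w(\nu)}$. Moreover, $c_\nu(J)=0$ unless
\begin{align}\label{eq:cons}
\sum_a(\alpha_a-\beta_a)j_a\equiv0\pmod n.
\end{align}
\end{lem}
\begin{proof}
In Lemma \ref{lem:zero}, take
$h_t=\frac i{2\sqrt n}\sum_a(\bar\xi_a\omega^{j_at}+\xi_a\omega^{-j_at})$.
Regard $\xi_a$ and $\bar\xi_a$ as independent complex variables of modulus at most $h_0\sqrt n/p$.
Cauchy's estimate gives
\[
|c_\nu(J)|\le Cn\Big(\frac p{h_0\sqrt n}\Big)^{|\nu|}\le(R^4/\sqrt n)^{w(\nu)}.
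\]
The rotation $t\mapsto t+1$ preserves $\PP^\circ$ and multiplies $\xi^\nu$ by $\omega^{\sum_a(\beta_a-\alpha_a)j_a}$.
So only monomials satisfying (\ref{eq:cons}) occur.
The $j_a$ are distinct and lie in $(0,n/2)$, so the only such monomials of degree one or two are the $|\xi_a|^2$.
\end{proof}

\subsubsection{Case 2: $R\le|\xi|_\infty\le R^3\sqrt n$}
\begin{lem}\label{lem:arith}
Let $\Gamma\subset\Z_n$ have at most $2R$ elements, each of order at least $R^9$.
Let $P(t)=\sum_{j\in\Gamma}b_j\omega^{jt}$ be real-valued with $|P|\le R^4$. Then
\begin{align}
\sum_{t\in\Z_n}\|P(t)\|^2\ge\min\Big(R^2,\ \sum_{t\in\Z_n}P(t)^2\Big).
\end{align}
\end{lem}
\begin{proof}
Let $Z(t)$ be an integer nearest to $P(t)$, so that $|Z|\le R^4$.
If the claim fails, then $|Z-P|_2<R$ and $Z$ is not identically zero, where $|\cdot|_2$ is the Euclidean norm.
Then $\max|P|\ge1/2$, so some $j\in\Gamma$ has $|b_j|\ge1/(4R)$. We fix this $j$.
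The coefficient $\hat Z(j)=\frac1n\sum_tZ(t)\omega^{-jt}$ satisfies
\begin{align}\label{eq:Zhat}
|\hat Z(j)|\ge\frac1{4R}-\frac R{\sqrt n}\ge\frac1{8R}.
\end{align}

\emph{Step 1: choice of a shift.}
Let $\mathcal P$ be the set of primes in $(R^7,2R^7]$. By Chebyshev's estimate, $|\mathcal P|\ge R^6$.
For $u\in\Z_n$ and $1\le s<R^2$, put
\[
e_s(u)=\frac1{|\mathcal P|}\sum_{\ell\in\mathcal P}\omega^{s\ell uj}.
\]
Since $j$ has order at least $R^9$, the residues $s\ell j$ $(\ell\in\mathcal P)$ are distinct.
Thus the average of $|e_s(u)|^2$ over $u$ is $1/|\mathcal P|$, and we can fix $u$ with $\sum_s|e_s(u)|\le1/R$.
Let $H$ be any nonzero integer polynomial of degree less than $R^2$, with coefficients $H_l$.
Expanding the square gives
\begin{align}\label{eq:lower}
\frac1{|\mathcal P|}\sum_{\ell\in\mathcal P}|H(\omega^{\ell uj})|^2\ge\Big(1-\frac2R\Big)\sum_lH_l^2\ge\frac12 .
\end{align}

\emph{Step 2: an approximate recurrence.}
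There are $2^{R^2}$ polynomials of degree less than $R^2$ with coefficients $0$ and $1$.
Record their values at the points $\omega^{uj'}$ $(j'\in\Gamma)$ on a square grid of mesh $1/(2n)$.
The number of possible records is at most $(4R^2n)^{4R}<2^{R^2}$.
The difference of two polynomials with the same record is a nonzero polynomial $H$, with coefficients in $\{0,\pm1\}$, such that
\[
|H(\omega^{uj'})|\le1/n\qquad(j'\in\Gamma).
\]
Let $U$ be the shift $(UZ)(t)=Z(t+u)$, and put $Y=H(U)Z$. By Parseval's theorem,
\[
|Y|_2\le|H(U)(Z-P)|_2+|H(U)P|_2\le R^3+R^4/\sqrt n\le2R^3 .
\]
Since $Y$ is integer-valued, it is nonzero at no more than $4R^6$ points.

\emph{Step 3: dilation of the recurrence.}
For $\ell\in\mathcal P$, the congruence $H(X^\ell)\equiv H(X)^\ell\pmod\ell$ gives
\[
H(U^\ell)Z\equiv H(U)^{\ell-1}Y\pmod\ell .
\]
The polynomial $H^{\ell-1}$ has degree less than $\ell R^2$.
So the right side is nonzero at no more than $\ell R^2\cdot4R^6\le8R^{15}$ points.
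The left side is bounded by $R^6<\ell$, so it vanishes at all other points.
Its Fourier coefficient at $j$ is $H(\omega^{\ell uj})\hat Z(j)$, which therefore has modulus at most $8R^{21}/n$.
By (\ref{eq:Zhat}), we get $|H(\omega^{\ell uj})|\le64R^{22}/n<1/2$ for every $\ell\in\mathcal P$.
This contradicts (\ref{eq:lower}).
\end{proof}

\begin{lem}\label{lem:decay}
If $R\le|\xi|_\infty\le R^3\sqrt n$, then $|\varphi_J(\xi)|\le e^{-cR^2}$.
\end{lem}
\begin{proof}
Put $P(t)=\frac1{\pi\sqrt n}\sum_a\re(\bar\xi_a\omega^{j_at})$.
Then $|P|\le R^4$ and $\sum_tP(t)^2=\sum_a|\xi_a|^2/(2\pi^2)$.
Apply Lemma \ref{lem:arith} with $\Gamma=\{\pm j_1,\dots,\pm j_p\}$, and then Lemma \ref{lem:basic}(ii).
\end{proof}

\subsection{Derivation of the cumulant bound}
Let $\zeta$ be a complex random variable whose density is a radial Schwartz function with Fourier transform supported in the unit disc.
Such a density is obtained by squaring and normalizing a real radial Schwartz function with spectrum in the disc of radius $1/2$.
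For $r\le\ln n$, define
\begin{align}
\chi_r(s)=\PP\Big[\Big|s+\frac\zeta{R^2\sqrt n}\Big|\le r\Big],\qquad
\tilde N_r=\sum_{j\in\mathcal J}\chi_r(S_j),\qquad\eta=\frac1{R\sqrt n}.
\end{align}
Since $\PP[|\zeta|>R]\le1/n$, we have
\begin{align}\label{eq:chi}
\big|\chi_r(s)-\mathbf 1[|s|\le r]\big|\le1/n\qquad\text{if }\big||s|-r\big|\ge\eta .
\end{align}
Hence, for $0\le r\le\ln n-\eta$,
\begin{align}\label{eq:sand}
\tilde N_{r-\eta}-1\le N(r^2)\le\tilde N_{r+\eta}+1+R^{18}.
\end{align}

Fix $k\le R$, radii $r_1,\dots,r_k$, a surjection $\iota:\{1,\dots,k\}\to\{1,\dots,p\}$, and a tuple $J$ as above.
We study the joint cumulant of the variables $X_l=\chi_{r_l}(S_{j_{\iota(l)}})$.
For $B\subset\{1,\dots,k\}$ and $1\le a\le p$, write
\[
\prod_{l\in B,\ \iota(l)=a}\chi_{r_l}(s)=\int_\C e^{i\re(\bar\xi s)}\lambda_{B,a}(d\xi).
\]
If the product is empty, then $\lambda_{B,a}$ is the unit mass at $0$.
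Otherwise it has a radial density, which is bounded by $R$ and supported in $|\xi|\le R^3\sqrt n$.
With $\lambda_B=\bigotimes_a\lambda_{B,a}$, we have
\begin{align}\label{eq:moment}
\E^\circ\prod_{l\in B}X_l=\int\varphi_J\,d\lambda_B .
\end{align}
Introduce an indeterminate $\mathsf c_\nu$ for each index, and define the formal power series
\begin{align}
\mathcal E_B&=\int\exp\Big(-\frac14\sum_af_{j_a}|\xi_a|^2+\sum_\nu\mathsf c_\nu\xi^\nu\Big)\lambda_B(d\xi),\\
\mathcal K&=\sum_{\mathcal B}(-1)^{|\mathcal B|-1}(|\mathcal B|-1)!\prod_{B\in\mathcal B}\mathcal E_B,\label{eq:K}
\end{align}
where $\mathcal B$ runs over the partitions of $\{1,\dots,k\}$.

A \emph{diagram} $\dg$ is a finite multiset of indices, possibly empty. Its weight $w(\dg)$ is the sum of their weights.
We put $c_\dg(J)=\prod_{\nu\in\dg}c_\nu(J)$, and we let $a_\dg(J)$ be the coefficient of $\prod_{\nu\in\dg}\mathsf c_\nu$ in $\mathcal K$.
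A diagram is \emph{balanced} if $\sum_{(\alpha,\beta)\in\dg}(\alpha-\beta)=0$; its weight is then even.
It is \emph{connected} if, for every split of $\{1,\dots,p\}$ into two nonempty parts, some $\xi^\nu$ with $\nu\in\dg$ contains variables from both parts.

\begin{lem}\label{lem:expand}
We have
\begin{align}
\Big|\kappa^\circ(X_1,\dots,X_k)-\sum_\dg a_\dg(J)c_\dg(J)\Big|\le R^{O(k)}n^{-2k},
\end{align}
where $\dg$ runs over the balanced connected diagrams of weight at most $4k$.
There are at most $R^{O(k)}$ such diagrams, and each has $|a_\dg(J)|\le R^{O(k)}$.
\end{lem}
\begin{proof}
Each $\lambda_{B,a}$ is rotation invariant. So only balanced diagrams occur in $\mathcal E_B$, and hence in $\mathcal K$.
Next, split $\{1,\dots,p\}$ into two nonempty parts, with preimages $I,I'$ under $\iota$.
Set $\mathsf c_\nu=0$ whenever $\xi^\nu$ contains variables from both parts.
Then $\mathcal E_B=\mathcal E_{B\cap I}\mathcal E_{B\cap I'}$ for all $B$.
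This gives $\mathcal K=0$, by the identity that makes mixed cumulants of independent families vanish.
So only connected diagrams occur in $\mathcal K$.

We turn to the estimates.
The number of ordered lists of indices with total weight $w$ is at most $2^w(2p)^{3w}\le R^{4w}$.
The product $\xi^\dg$ of the monomials in such a list has degree at most $3w$.
For $0\le d\le12R$, we have $R\int_\C|\xi|^de^{-c|\xi|^2}d\xi\le R^{2+d}$.
Thus, for $w\le4k$,
\begin{align}\label{eq:gauss}
\int|\xi^\dg|\exp\Big(-\frac18\sum_af_{j_a}|\xi_a|^2\Big)|\lambda_B|(d\xi)\le R^{2|B|+3w}.
\end{align}

Let $\mathcal E_B^*$ be the part of $\mathcal E_B$ of weight at most $4k$.
We compare its value at $\mathsf c_\nu=c_\nu(J)$ with (\ref{eq:moment}).
On $|\xi|_\infty\le R$, the terms of weight $w$ in $\exp(\sum_\nu c_\nu\xi^\nu)$ have total modulus at most $(R^{11}/\sqrt n)^w$.
So the truncation costs at most $R^{2k}(R^{11}/\sqrt n)^{4k}$ there.
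The region $|\xi|_\infty>R$ contributes at most $(\pi nR^7)^ke^{-cR^2}$ to (\ref{eq:moment}), by Lemma \ref{lem:decay}.
It contributes at most $2R^{2k}e^{-cR^2}$ to $\mathcal E_B^*$, by (\ref{eq:gauss}).
Since $k\ln n=o(R^2)$, the total error is at most $R^{O(k)}n^{-2k}$.

The true cumulant is given by (\ref{eq:K}) with the true moments in place of the $\mathcal E_B$.
These moments lie in $[0,1]$, and $\sum_{\mathcal B}(|\mathcal B|-1)!\le k^{2k}$.
We may therefore replace them by the values of the $\mathcal E_B^*$, again with error $R^{O(k)}n^{-2k}$.
By (\ref{eq:gauss}), the coefficients of weight $w$ in $\prod_{B\in\mathcal B}\mathcal E_B^*$ have total modulus at most $2^{k+w}R^{2k+7w}$.
Hence the terms with $w>4k$ contribute at most $R^{O(k)}n^{-2k}$.
The terms with $w\le4k$ are those of $\mathcal K$, and they satisfy the stated bounds.
\end{proof}

The next count is a variant of the classical one for polynomials in the periodogram \cite{Brillinger}.

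\begin{lem}\label{lem:count}
If $\dg$ is balanced and connected, then $c_\dg(J)\ne0$ for at most $n^{1+w(\dg)/2}$ tuples $J$.
\end{lem}
\begin{proof}
If $\dg$ is empty, then $p=1$ and the claim is clear.
Otherwise we form a directed multigraph with one vertex for each of the $V$ members of $\dg$.
The vertex $(\alpha,\beta)$ receives $\alpha_a$ outgoing and $\beta_a$ incoming half-edges of colour $a$.
Since $\dg$ is balanced, we can join the half-edges colour by colour. We fix one way of doing so.
The graph has $E=V+w(\dg)/2$ edges, and every colour occurs because $\dg$ is connected.

If $c_\dg(J)\ne0$, then by (\ref{eq:cons}) we obtain a nowhere-zero $\Z_n$-flow by giving each edge of colour $a$ the value $j_a$.
This flow determines $J$.
A bridge carries the value zero in every flow, so we may assume that every edge lies on an undirected cycle.

A component with $V'$ vertices and $E'$ edges has $n^{E'-V'+1}$ flows.
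Adding multiples of a cycle shows that exactly $n^{E'-V'}$ of them have a prescribed value on a given edge.
Since $\dg$ is connected, the components can be ordered so that each one after the first shares a colour with an earlier one.
In each of these components, the earlier choices prescribe the value of one edge.
The number of tuples is thus at most $n^{E-V+1}$.
\end{proof}

\begin{lem}\label{lem:cum}
For $k\le R$ and $r_1,\dots,r_k\le\ln n$,
\begin{align}
|\kappa^\circ(\tilde N_{r_1},\dots,\tilde N_{r_k})|\le nR^{O(k)}.
\end{align}
\end{lem}
\begin{proof}
Expand the cumulant over $k$-tuples of frequencies, and group the tuples by their pattern of coincidences.
There are at most $k^k$ patterns, and we apply Lemma \ref{lem:expand} to each.
By Lemmas \ref{lem:taylor} and \ref{lem:count}, a diagram of weight $w\le4k$ contributes at most
\[
R^{O(k)}\,(R^4/\sqrt n)^w\,n^{1+w/2}\le nR^{O(k)}.
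\]
The errors sum to at most $R^{O(k)}n^{-k}$.
\end{proof}

\subsection{Derivation of the expected value and the variance}
\begin{lem}\label{lem:var}
Uniformly in $0\le r,r'\le\ln n$,
\begin{align}
\E^\circ\tilde N_r&=m\mu(r^2)+O(\sqrt n/R),\\
\Cov^\circ[\tilde N_r,\tilde N_{r'}]&=m\Sigma(r^2,r'^2)+O(\sqrt n).
\end{align}
\end{lem}
\begin{proof}
Let $\Lambda_\chi(s)$ be the mean of a function $\chi$ under the complex Gaussian density $(\pi s)^{-1}e^{-|z|^2/s}$.
For $c\le s\le C$, this density and its derivative in $s$ have absolute integral $O(\eta)$ over every annulus of width $2\eta$ centred at $0$.
By (\ref{eq:chi}) and Lemma \ref{lem:basic}, the following therefore hold up to errors $O(\eta)$:
\[
\Lambda_{\chi_r}(f_j)=F_{r^2}(\tfrac jn),\qquad
\Lambda_{\chi_r}'(f_j)=-G_{r^2}(\tfrac jn),\qquad
\Lambda_{\chi_r\chi_{r'}}(f_j)=F_{\min(r,r')^2}(\tfrac jn).
\]
In Lemma \ref{lem:expand} with $p=1$, the empty diagram gives the Gaussian value, and all others have weight at least two. Hence
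\begin{align*}
\E^\circ\chi_r(S_j)&=\Lambda_{\chi_r}(f_j)+O(R^{O(1)}/n),\\
\Cov^\circ[\chi_r(S_j),\chi_{r'}(S_j)]&=\Lambda_{\chi_r\chi_{r'}}(f_j)-\Lambda_{\chi_r}(f_j)\Lambda_{\chi_{r'}}(f_j)+O(R^{O(1)}/n).
\end{align*}

Now let $k=p=2$, and sum over $j_1\ne j_2$.
Diagrams of weight at least four contribute $R^{O(1)}n^{-2}$ for each pair, and thus $R^{O(1)}$ in total.
A diagram with two indices of degree three contributes $R^{O(1)}/n$ for each pair.
It requires $b_1j_1+b_2j_2\equiv0$ with $|b_1|,|b_2|\le3$ and $b_1+b_2$ odd, which holds for $O(n)$ pairs.
So these diagrams also contribute $R^{O(1)}$ in total.

The only other balanced connected diagram consists of the single index with $\xi^\nu=|\xi_1|^2|\xi_2|^2$. For it,
\[
c_\dg=\frac1{16}\kappa^\circ(S_{j_1},\bar S_{j_1},S_{j_2},\bar S_{j_2}),\qquad
a_\dg=16\,\Lambda_{\chi_r}'(f_{j_1})\Lambda_{\chi_{r'}}'(f_{j_2}).
\]
The second formula follows by differentiating $\Lambda_\chi(s)=\int e^{-s|\xi|^2/4}\lambda(d\xi)$, where $\lambda$ is the Fourier measure of $\chi$.
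By Lemma \ref{lem:basic}(i), the contribution of this diagram is
\[
\frac1n\sum_{j_1\ne j_2}G_{r^2}(\tfrac{j_1}n)\,G_{r'^2}(\tfrac{j_2}n)\,f_4(\tfrac{j_1}n,\tfrac{j_2}n)+O(n\eta).
\]
Finally, we restore the omitted frequencies and replace the sums by integrals.
The integrands are even, and they are bounded and Lipschitz uniformly in $r,r'$. So this costs $R^{O(1)}$.
Since $m/n=\frac12+O(1/n)$ and $n\eta=\sqrt n/R$, the lemma follows.
\end{proof}

\section{Form of the reference distribution}
We write $\Phi$ for the standard normal distribution function.
We use the following theorem of Rudzkis, Saulis and Statulevi\v cius \cite[Lemma 2.3]{SS}.

\begin{lem}\label{lem:RSS}
For each $\gamma\ge0$, there are $c_\gamma,C_\gamma>0$ with the following property.
Let $X$ have mean $0$, variance $1$, and cumulants $|\kappa_k(X)|\le(k!)^{1+\gamma}\Delta^{2-k}$ for all $k\ge3$, where $\Delta\ge C_\gamma$.
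Then, for $0\le z\le c_\gamma\Delta^{1/(1+2\gamma)}$,
\[
\Big|\ln\frac{\PP[X\ge z]}{1-\Phi(z)}\Big|\le C_\gamma(1+z^3)\,\Delta^{-1/(1+2\gamma)}.
\]
\end{lem}

\subsection{Cyclic case}
\begin{lem}\label{lem:tail}
There is an absolute constant $c_0\in(0,1/5)$ such that, for fixed $\tau>0$ and $0\le z\le n^{c_0}$,
\[
\PP^\circ\Big[\pm W_n(\tau)\ge z\sqrt{\Sigma(\tau,\tau)}\Big]=(1-\Phi(z))\big(1+O(n^{-c_0})\big).
\]
\end{lem}
\begin{proof}
Let $X_+$ and $X_-$ be the standardizations of $\tilde N_{\sqrt\tau+\eta}$ and $\tilde N_{\sqrt\tau-\eta}$.
Let $X$ be any of $\pm X_+,\pm X_-$.
By Lemmas \ref{lem:basic}(iii), \ref{lem:cum} and \ref{lem:var}, for $3\le k\le R$,
\[
|\kappa_k(X)|\le nR^{O(k)}(cn)^{-k/2}\le(R^{O(1)}/\sqrt n)^{k-2}\le n^{-(k-2)/4}.
\]
For $k>R$, we have $n\le k^{1/\varepsilon}$. Since $|X|\le C\sqrt n$ and $k^k\le(k!)^2$,
\[
n^{(k-2)/4}|\kappa_k(X)|\le k^{2k}n^k\le(k!)^{4+2/\varepsilon}.
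\]
So Lemma \ref{lem:RSS} applies with $\Delta=n^{1/4}$ and $\gamma=3+2/\varepsilon$.
For a small absolute $c_0\le\varepsilon/2$, it gives
\[
\PP^\circ[X\ge z]=(1-\Phi(z))(1+O(n^{-c_0}))\qquad(-1\le z\le2n^{c_0}),
\]
where negative $z$ are handled through $-X$.
By (\ref{eq:sand}) and Lemma \ref{lem:var},
\[
(1+O(n^{-1/2}))X_--\frac CR\le\frac{W_n(\tau)}{\sqrt{\Sigma(\tau,\tau)}}\le(1+O(n^{-1/2}))X_++\frac CR
\]
with nonrandom error terms.
Moving $z$ by $O(1/R)$ multiplies $1-\Phi(z)$ by $1+O((1+z)/R)$, which proves the claim.
\end{proof}

\begin{lem}\label{lem:fclt}
For a fixed source, the process $(W_n(\tau))_{\tau\ge0}$ converges in distribution under $\PP^\circ$, in the supremum norm, to a continuous centred Gaussian process with covariance $\Sigma$.
\end{lem}
\begin{proof}
Put $u_l=1-e^{-l\eta}$ for $0\le l\le I=\lfloor\eta^{-1}\ln n\rfloor$.
Define a process on $[0,1]$ by
\[
\tilde W(u_l)=(\tilde N_{l\eta}-\E^\circ\tilde N_{l\eta})/\sqrt m ,
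\]
extended linearly between these points and as a constant after the last one.
By Lemma \ref{lem:cum}, its joint cumulants of a fixed order $k\ge3$ are $O(n^{-(k-2)/4})$, and hence $O(n^{-k/12})$.
Together with Lemma \ref{lem:var}, this shows that the finite-dimensional distributions converge to those of the stated limit, in the parameter $u=1-e^{-\sqrt\tau}$.

The derivatives of $F_{r^2}$ and $G_{r^2}$ in $r$ are $O(e^{-r})$.
Hence the increment between two distinct grid points $u,u'$ has variance $O(|u-u'|+n^{-1/2})$.
Expressing moments through cumulants and using $|u-u'|\ge n^{-2}$, we obtain
\[
\E^\circ|\tilde W(u)-\tilde W(u')|^{48}\le C\big(|u-u'|+n^{-1/6}\big)^{24}\le C|u-u'|^2 .
\]
The last bound persists under linear interpolation, so $\tilde W$ is tight in $C[0,1]$ by Kolmogorov's criterion.

Let $l\eta\le r\le(l+1)\eta$ with $l\le I-2$. By (\ref{eq:sand}) and Lemma \ref{lem:var},
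\[
\tilde W(u_{l-1})-C/R\le W_n(r^2)\le\tilde W(u_{l+2})+C/R,
\]
where we read $\tilde W(u_{-1})$ as $0$.
For $r\ge(I-1)\eta$, we have $\tilde W(u_{I-2})-C/R\le W_n(r^2)\le o(1)$, and the variance of $\tilde W(u_{I-2})$ tends to zero.
By tightness, $\sup_r|W_n(r^2)-\tilde W(1-e^{-r})|$ tends to zero in probability.
\end{proof}

\subsection{Noncyclic case}
\begin{lem}\label{lem:transfer}
If an event $\mathcal A$ is invariant under rotations of $(y_0,\dots,y_{n-1})$, then
\[
|\PP[\mathcal A]-\PP^\circ[\mathcal A]|\le n^{-1/4}\,\PP^\circ[\mathcal A]+Ce^{-c\sqrt n}.
\]
\end{lem}
\begin{proof}
With indices in $\Z_n$, the density of $\PP$ with respect to $\PP^\circ$ is
\[
\rho=\frac{\tr\mathsf T^n\cdot\PP[y_0,\dots,y_{M-1}]}{\prod_{t=0}^{M-1}\mathsf p(y_t\mid y_{t-M},\dots,y_{t-1})}.
\]
It depends on $2M$ adjacent letters and lies between $c$ and $C$.
Let $\bar\rho$ be the average of its $n$ rotations.
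By invariance, $\PP[\mathcal A]=\E^\circ[\bar\rho\,\mathbf 1_{\mathcal A}]$.

Under $\PP$, each rotation whose window does not wrap around has mean $\tr\mathsf T^n=1+O(e^{-cn})$.
So $\E\bar\rho=1+O(1/n)$.
By (\ref{eq:doeblin}), the Doob martingale of $\bar\rho$ has increments $O(1/n)$.
Azuma's inequality gives $\PP[|\bar\rho-1|>n^{-1/4}]\le2e^{-c\sqrt n}$.
Since $\PP^\circ\le C\,\PP$ and $\bar\rho\le C$, the lemma follows.
\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property.
For fixed $\tau>0$, uniformly over the sources in $\mathcal S(q,M,\delta)$ and over $0\le z\le n^{c_0}$,
\begin{align}
\PP\left[\pm\frac{N(\tau)-m\mu(\tau)}{\sqrt{m\Sigma(\tau,\tau)}}\ge z\right]=(1-\Phi(z))\big(1+O(n^{-c_0})\big).
\end{align}
In particular, the Kolmogorov distance to the standard normal distribution is $O(n^{-c_0})$.
\end{thm}
\begin{proof}
Rotations do not change any $|S_j|$. So we can combine Lemmas \ref{lem:tail} and \ref{lem:transfer}.
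The additive error $Ce^{-c\sqrt n}$ is negligible because $z^2\le n^{2/5}$.
\end{proof}

\begin{thm}\label{thm:fclt}
For every source in $\mathcal S(q,M,\delta)$, the process $(W_n(\tau))_{\tau\ge0}$ converges in distribution, in the supremum norm, to a continuous centred Gaussian process with covariance $\Sigma$.
\end{thm}
\begin{proof}
Combine Lemmas \ref{lem:fclt} and \ref{lem:transfer}.
\end{proof}

\subsection{Size and power of the DFT test}
Fix $\tau>0$.
Truly random bits have $f=1$ and $f_4=-2$. For them, $\mu(\tau)$ and $\Sigma(\tau,\tau)$ equal
\begin{align}
\mu_0=1-e^{-\tau},\qquad\sigma_0^2=e^{-\tau}(1-e^{-\tau})-\tau^2e^{-2\tau}.
\end{align}
The correctly normalized test statistic is thus
\begin{align}
D_n=\frac{N(\tau)-m\mu_0}{\sigma_0\sqrt m}.
\end{align}

\begin{thm}\label{thm:size}
For truly random bits, $\PP[|D_n|\ge z]=2(1-\Phi(z))(1+O(n^{-c_0}))$ for $0\le z\le n^{c_0}$.
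The statistic (\ref{eq:nist}) becomes asymptotically standard normal if and only if the divisor $4$ is replaced by
\begin{align}
\frac{38}{19-(\ln20)^2}\approx3.7903 .
\end{align}
With the divisor $4$, the test at the nominal level $0.01$ has limiting size approximately $0.0122$.
\end{thm}
\begin{proof}
The first claim is a case of Theorem \ref{thm:main}.
For $\tau=\ln20$, the required divisor is $2\cdot0.95\cdot0.05/\sigma_0^2$, which is the stated number.
The limiting size is $2\big(1-\Phi(2.5758\sqrt{3.7903/4})\big)$, up to rounding.
\end{proof}

\begin{thm}\label{thm:power}
Consider sources in $\mathcal S(q,M,\delta)$, and the test that rejects when $|D_n|$ exceeds a fixed positive number.
\begin{enumerate}
\item[(i)] For a fixed source, the power tends to one if and only if
\[
\int_0^1e^{-\tau/f(\theta)}d\theta\ne e^{-\tau}.
\]
\item[(ii)] Let the source depend on $n$, with $\sqrt n\,(\E x_0)^2\to a$ and $\sqrt n\sum_{l\ge1}\gamma_l^2\to b$ for finite $a,b$. Then $D_n$ converges in distribution to
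\begin{align}
\mathcal N\Big(\frac{\tau e^{-\tau}}{\sqrt2\,\sigma_0}\big(a-(\tau-2)b\big),\ 1\Big).
\end{align}
\item[(iii)] If the bits are unbiased and pairwise independent, then $D_n$ converges in distribution to $\mathcal N(0,1)$.
For suitable $q$ and $\delta$, there are such sources with arbitrarily small entropy per bit.
\end{enumerate}
\end{thm}
\begin{proof}
(i) By Theorem \ref{thm:main}, $|D_n|$ diverges in probability if $\mu(\tau)\ne\mu_0$.
Otherwise $D_n$ has a centred normal limit.

(ii) Put $\bar x=\E x_0$.
Since $|\gamma_l|\le Ce^{-c|l|}$, the assumptions imply that $f\to1$ uniformly.
Also $\int(f-1)=-\bar x^2$ and $\int(f-1)^2=\bar x^4+2\sum_{l\ge1}\gamma_l^2$.
Expanding $1-e^{-\tau/f}$ to second order at $f=1$, we get
\[
\mu(\tau)-\mu_0=\tau e^{-\tau}\Big(\bar x^2-(\tau-2)\sum_{l\ge1}\gamma_l^2\Big)+o(n^{-1/2}).
\]
Since $x_t^2=1$,
\[
\iint f_4=\sum_l\kappa(x_0,x_0,x_l,x_l)=\sum_l(4\bar x^2\gamma_l-2\gamma_l^2)\longrightarrow-2 .
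\]
As $f_4$ is bounded and $G_\tau\to\tau e^{-\tau}$ uniformly, we have $\Sigma(\tau,\tau)\to\sigma_0^2$.
Now use the uniformity in Theorem \ref{thm:main}.

(iii) The first claim is (ii) with $a=b=0$.
For the example, order the points of $\mathbb F_2^r$.
A letter is a pair $(\psi,s)$ of an affine function $\psi:\mathbb F_2^r\to\mathbb F_2$ and a point $s$, and its output is $(-1)^{\psi(s)}$.
With probability $\delta'$, the next letter is drawn uniformly.
Otherwise $s$ advances to the next point. After the last point, $s$ returns to the first one and $\psi$ is drawn anew.
All transition probabilities are positive, and the uniform distribution is stationary.

Condition on the points and on the times at which $\psi$ is drawn.
Two different outputs then use either independent functions, or one uniform affine function at two different points.
In both cases they are independent and unbiased.
The entropy per output is at most $(r+1)2^{-r}+o(1)$ bits as $\delta'\to0$.
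\end{proof}

By (ii), the test notices a bias or a correlation only when its size is at least of order $n^{-1/4}$.
At the standard threshold $\ln20>2$, these two defects move the statistic in opposite directions and can cancel.

\subsection{Joint distribution with Maurer's test and its improved tests}
\begin{thm}\label{thm:indep}
Let the bits be truly random, and let $T$ be the statistic (\ref{eq:maurer}) of Maurer's test, Coron's test, or Yamamoto and Liu's test, computed from the same sequence as $D_n$.
Then $\big(D_n,\sqrt K(T-\E T)\big)$ converges in distribution to a pair of independent normal variables.
\end{thm}
\begin{proof}
We first truncate, as in \cite{HIU}.
The event $A_i=a$ depends only on the blocks $i-a,\dots,i$ and has probability $O(e^{-ca})$. In this proof, constants may depend on the parameters of the test.
So $K^{-1/2}\sum_ig(a)\mathbf 1[A_i=a]$ has standard deviation $O(\sqrt a\,g(a)e^{-ca/2})$, which is summable in $a$.
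It therefore suffices to prove the theorem with $g(a)$ replaced by $g(a)\mathbf 1[a\le a_0]$ for a fixed $a_0$.

Let $z_t$ be the bits that enter $T$, after flipping if there is any, normalized to mean zero and variance one.
The pairs $(x_t,z_t)$ are i.i.d.
Expand the truncated statistic in the orthonormal monomials $z_B=\prod_{t\in B}z_t$.
The $A_i$ do not change when the same permutation of positions is applied to every block.
So all but $O(1)$ of the linear coefficients are equal.
Up to an error tending to zero in $L^2$, we obtain
\[
\sqrt K(T-\E T)=bY+V,\qquad Y=\frac1{\sqrt n}\sum_tz_t,\qquad V=\sum_{|B|\ge2}v_Bz_B .
\]
Here $b$ is constant, $v_B=O(n^{-1/2})$, all sets $B$ have diameter at most a constant $d$, and $\Var[V]$ converges.

For real $s$, tilt the distribution by $e^{sY}/\E e^{sY}$.
The $x_t$ remain i.i.d.\ and have mean $O(n^{-1/2})$.
By Theorem \ref{thm:power}(ii), $D_n$ still converges to $\mathcal N(0,1)$.
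The variables $e^{sY}$ are bounded in $L^2$, so the uniqueness of Laplace transforms shows that $(D_n,Y)$ converges to two independent standard normal variables.

For a unit $u$ of $\Z_n$, the permutation $t\mapsto ut$ preserves the distribution of the pairs $(x_t,z_t)$.
It permutes $|S_1|,\dots,|S_m|$, so it leaves $(D_n,Y)$ unchanged.
It sends $V$ to $V_u=\sum_Bv_Bz_{uB}$.
Fix $k$. We can choose units $u_1,\dots,u_k$ such that
\[
u_lh\not\equiv u_{l'}h'\pmod n\qquad(l\ne l',\ 0<|h|,|h'|\le d),
\]
because each choice excludes at most $4d^3$ residues and the number of units tends to infinity.
Then the $V_{u_l}$ have no monomial in common, so they are uncorrelated.
Each of their monomials shares variables with $O(1)$ others, so their joint cumulants of order three or more tend to zero.
They thus converge to independent normal variables.

For every function $\Psi$ with $|\Psi|\le1$ and every real $s$, it follows that
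\begin{align*}
\E\big[\Psi(D_n,Y)e^{isV}\big]&=\E\Big[\Psi(D_n,Y)\,\frac1k\sum_{l=1}^ke^{isV_{u_l}}\Big]\\
&=\E[\Psi(D_n,Y)]\,\E[e^{isV}]+O(k^{-1/2})+o(1).
\end{align*}
Letting $n\to\infty$ and then $k\to\infty$, we see that $D_n$, $Y$ and $V$ converge to independent normal variables.
\end{proof}

\section{Conclusion}
We have proven that the statistic of the DFT test is asymptotically normal for every finite-memory source with positive transition probabilities.
For truly random bits, this confirms the variance proposed by Iwasaki and shows that the one in SP800-22 is too small.
For defective sources, it gives the power of the test and identifies the defects that the test misses.
Under the null hypothesis, its p-value is asymptotically independent of that of Maurer's test and of each improved test.
Our exponent $c_0$ is small, and the proof gives no useful numerical error bound at lengths such as $n=10^6$.
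The true rate of convergence remains open.

\end{document}
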